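\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Low}{Low}
\DeclareMathOperator{\Up}{Up}

\begin{document}

\title{Dualization in Lattices Given by Minimal Covers of Irreducibles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing duality of two antichains is coNP-complete when the lattice is given by its join and meet irreducibles. We show that in every finite lattice given in this way, dualization takes time quasi-polynomial in the input, the output, and the number of minimal join and meet covers of the irreducibles. In particular, dualization is output quasi-polynomial when a reduced formal context comes with direct bases of its attribute and object implications. No lattice identity and no bound on the length of premises is assumed. If one of the two bases may be an arbitrary implication base, duality is again coNP-complete. If both compute closures in a fixed number $h$ of passes, the Exponential Time Hypothesis excludes time $\exp(o((\log S/\log\log S)^h))$ on inputs of size $S$. By a separate argument we give quasi-polynomial algorithms for the weak order on permutations, the Tamari lattice, and the lattice of noncrossing partitions.
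\end{abstract}

\section{Introduction}

To dualize a monotone Boolean-valued function on a finite lattice is to compute its maximal 0-values from its minimal 1-values. Fredman and Khachiyan~\cite{fk96} did this in output quasi-polynomial time for Boolean lattices. Babin and Kuznetsov~\cite{bk17} studied the problem for a lattice given by its irreducible elements, that is, by a formal context. There it amounts to listing the minimal hypotheses of a set of positive and negative examples. They proved that the decision version is coNP-complete, and raised two lines of inquiry. One is to find the classes of lattices in which dualization is easier. The other is to see what is gained when an implication base is supplied together with the context.

We give a general theorem that bears on both. A join cover of a join-irreducible element $z$ is a set of join-irreducibles whose join lies above $z$. The minimal covers and the order on the irreducibles form the $D$-basis of the lattice~\cite{anr13}. Let $D$ be the number of minimal join covers plus the number of minimal meet covers, and let $N$ be the number of irreducibles plus the number of members of the two antichains. We prove that in \emph{every} finite lattice, given by its irreducibles alone, duality can be tested in time
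$$(ND)^{O(\log^{13}N+\log D)}.$$
Only the number of covers matters; they may be arbitrarily long. The number $D$ is polynomially bounded by the sizes of the reduced context and of any direct bases of its attribute and object implications. So two direct bases make dualization quasi-polynomial. What the proof uses is the ability to list the minimal solutions $X$ of inequalities $z\le X\vee C$ with $z$ irreducible, and the maximal solutions of the dual inequalities. Modular lattices and products of explicitly given lattices, asked about in~\cite{bk17} and~\cite{el09}, are special cases.

Ordinary implication bases do not have this effect. Duality remains coNP-complete with a direct base on one side and an ordinary base on the other. It is also coNP-complete with two bases that compute closures in logarithmically many passes. For a fixed number $h$ of passes, the Exponential Time Hypothesis (ETH) excludes time $\exp(o((\log S/\log\log S)^h))$, where $S$ is the input size. Under ETH, therefore, no single quasi-polynomial bound holds for all fixed $h$.

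Some classical lattices have exponentially many minimal covers, or even exponentially many irreducibles. We treat three of them by a shorter argument based on a similar inequality: the weak order on permutations, the Tamari lattice, and the lattice of noncrossing partitions.

The paper is arranged as follows. Section~\ref{sec:prelim} contains the definitions. In Section~\ref{sec:hard} we prove the lower bounds for implication bases. Section~\ref{sec:main}, which does not depend on them, contains the main algorithm and its consequences. Section~\ref{sec:perm} deals with permutations and noncrossing partitions.

\subsection{Related work}

For Boolean lattices, Elbassioni, Gajjala and Ray~\cite{egr26} recently improved the bound of~\cite{fk96} to $N^{O(\sqrt{\log N/\log\log N})}$, and Kobayashi, Kurita and Wasa~\cite{kkw26} excluded polynomial time under ETH. Elbassioni obtained quasi-polynomial algorithms for products of lattices of bounded width~\cite{el09} and for distributive lattices~\cite{el22}, the latter improving the subexponential bound of~\cite{bk17}. These are the closest published algorithms known to us. Distributive lattices are exactly those in which all minimal covers are trivial.

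On the negative side, Defrain and Nourine~\cite{dn20} proved coNP-completeness for lattices given by implications with premises of size two. Babin~\cite{ba26} proved that it is coNP-complete to decide whether a set of implications and a context define the same closure system. Our Proposition~\ref{prop:chain} is an adaptation of his chains of gates, and both reductions in Section~\ref{sec:hard} encode truth assignments essentially as in~\cite{bk17}.

Minimal covers come from the theory of free lattices~\cite{fjn95}. Adaricheva, Nourine and Vilmin~\cite{anv24} showed that they can be listed from a context in output quasi-polynomial time. Restricting the search by frequent elements is the method of~\cite{fk96}, and the majority rule of Section~\ref{sec:perm} follows an idea used for hypergraphs by Boros and Makino~\cite{bm09}. When no element is frequent, the arguments of~\cite{fk96,bk17} refute duality with a random subset or a random downset. In a general lattice the join of a sparse random set need not be sparse. Lemmas~\ref{lem:centers}--\ref{lem:hybrid} replace this step.

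\section{Preliminaries}\label{sec:prelim}

Throughout, $\cL$ is a finite lattice, $J$ is its set of join-irreducibles, and $M$ is its set of meet-irreducibles. If $X\not\le Y$, then some $y\in J$ satisfies $y\le X$, $y\not\le Y$, and some $m\in M$ satisfies $Y\le m$, $X\not\le m$. The empty join is $0$ and the empty meet is $1$. The lattice is \emph{given by its irreducibles} if we are given the reduced context $(J,M,\le)$. An element is then stored as the set of join-irreducibles below it, and the order and both operations are computable in polynomial time~\cite{gw}.

Two families $\cA,\cB\subseteq\cL$ have property $(*)$ if
$$A\not\le B\quad\text{for all }A\in\cA,\ B\in\cB.\eqno(*)$$

\begin{defn}
An element $X\in\cL$ is a \emph{witness} for $(\cA,\cB)$ if it lies above no member of $\cA$ and below no member of $\cB$. Antichains with property $(*)$ are \emph{dual} if they have no witness.
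\end{defn}

\noindent{\bf Problem:} Duality over a lattice\\
\emph{INPUT:} A lattice $\cL$ and antichains $\cA,\cB\subseteq\cL$ with property $(*)$.\\
\emph{QUESTION:} Are $\cA$ and $\cB$ dual?
\medskip

An element is a \emph{1-value} if it lies above a member of $\cA$, and a \emph{0-value} otherwise. \emph{Dualization} is the problem of listing the maximal 0-values, given $\cL$ and $\cA$. Our duality tests return a witness when there is one. A witness can be enlarged greedily to a maximal 0-value outside $\cB$. Starting from $\cB=\emptyset$, we thus solve dualization with one test per output element and one final test.

\begin{defn}
An antichain $P\subseteq J$ is a \emph{minimal join cover} of $z\in J$ if the downset of $J$ generated by $P$ is inclusion-minimal among the downsets whose join is at least $z$. \emph{Minimal meet covers} of $m\in M$ are defined dually. We denote by $D$ the total number of pairs $(z,P)$ and $(m,P)$ of these two kinds, including the trivial covers $\{z\}$ and $\{m\}$.
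\end{defn}

We also use contexts that need not be reduced. An object and an attribute \emph{conflict} if they are not incident. A set of objects \emph{blocks} an attribute if one of its members conflicts with it, and likewise with the roles exchanged. An object $g$ belongs to the closure $\Omega''$ of a set $\Omega$ of objects iff $\Omega$ blocks every attribute that conflicts with $g$. The same holds for attributes.

An \emph{object base} is a set of implications $P\to g$ whose repeated application turns every $\Omega$ into $\Omega''$. It is not required to be irredundant. A \emph{pass} adds simultaneously the conclusions of all implications whose premises are present. A base is \emph{$h$-pass} if $h$ passes always suffice, and \emph{direct} if $h=1$. \emph{Attribute bases} are defined in the same way. A nontrivial minimal cover of $z$ is an inclusion-minimal premise for $z$, so it occurs in every direct base for its side of the reduced context. Hence $D$ is at most $|J|+|M|$ plus the number of implications in a direct object base and a direct attribute base.

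\section{Dualization and implication bases}\label{sec:hard}

In~\cite{bk17} the input of the duality problem was extended by one implication base. We extend it by two.

\medskip
\noindent{\bf Problem:} Duality given a context and both bases (DCB)\\
\emph{INPUT:} A context, an object base and an attribute base of it, and antichains $\cA,\cB$ of its concept lattice with property $(*)$.\\
\emph{QUESTION:} Are $\cA$ and $\cB$ dual?
\medskip

That the two sets of implications are bases is a promise, and our reductions keep it. A witness certifies a negative answer.

Take a 3-CNF with variables $x_1,\dots,x_n$, $n\ge2$, and at least one clause. Let $F_j$ be the set of negations of the literals of the $j$-th clause. The formula is satisfiable iff some set of literals contains a literal of every variable and includes no $F_j$.

Both reductions have, for each literal $l$, objects $l,l^\circ$ and attributes $a_l,b_l$, with conflicts
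$$(l,a_l),\qquad (l^\circ,a_l),\qquad (l,b_l).$$
The elements $l^\circ$ and $b_l$ get no further conflicts. Consequently the object $l$ and the attribute $a_l$ belong to the closure of a set only if they belong to the set. The object bases contain $g\to l^\circ$ for each $g$ conflicting with $a_l$. The attribute bases contain $p\to b_l$ for each $p$ conflicting with $l$. These implications derive $l^\circ$ and $b_l$ in one pass whenever they belong to the closure.

\begin{prop}\label{prop:chain}
DCB is coNP-complete even if the attribute base is direct with premises of size at most three, and the object base has premises of size at most four.
\end{prop}

\begin{proof}
For each clause $j$ and $1\le k\le n$ add an object $y_{j,k}$ and an attribute $p_{j,k}$. Let $y_{j,k}$ conflict with $a_l$ for $l\in F_j$. Let $p_{j,k}$ conflict with the two literals of $x_k$ and with all $y_{j,i}$, $i\ge k$.

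An attribute that conflicts with $y_{j,k}$ conflicts with all $y_{j,i}$, $i\ge k$. So $p_{j,k}$ is implied by a set of attributes iff that set blocks the three objects $x_k,\neg x_k,y_{j,k}$. This gives the attribute base. For the object base take
$$\{l^\circ\mid l\in F_j\}\cup\{l_1\}\to y_{j,1},\qquad
\{y_{j,k-1},l_k\}\to y_{j,k},\qquad y_{j,k}\to y_{j,k-1},$$
where $k\ge2$ and $l_i$ ranges over the literals of $x_i$. These implications are valid. Suppose that $y_{j,k}\in\Omega''$, and let $i$ be the largest index with $y_{j,i}\in\Omega$, or $0$ if there is none. Then $\Omega$ blocks all $a_l$, $l\in F_j$, and contains a literal of each $x_{k'}$ with $i<k'\le k$. So the implications derive $y_{j,k}$.

Let $A_j$ be the object concept of $y_{j,n}$, and let $B_k$ be the meet over all $j$ of the attribute concepts of $p_{j,k}$. These form antichains with property $(*)$. Let $\Omega$ be the extent of a witness. It contains no $y_{j,n}$, and for each $k$ it blocks some $p_{j,k}$. If it contained some $y_{j,i}$, take one with $i$ largest over all $j$. Then $\Omega$ would contain a literal of each $x_k$ with $k>i$, and hence $y_{j,n}$. So $\Omega$ contains no $y_{j,i}$. It therefore contains a literal of every variable and includes no $F_j$. Conversely, the closure of a satisfying assignment is the extent of a witness.
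\end{proof}

The object base above needs a linear number of passes. The next construction keeps both bases shallow. Take a rooted tree of height at most $h$ whose leaves are $1,\dots,n$ and whose nodes have at most $b$ children. Write $u\prec v$ if $u$ is a proper descendant of $v$, and let $\rho$ be the root. For each clause $j$ and internal node $v$ add an object $z_{j,v}$, and for each leaf $k\prec v$ add an attribute $p_{j,v,k}$. We say that $z_{j,v}$ \emph{sits at} $v$, and that the two literals of $x_k$ sit at $k$. The new conflicts are as follows:
\begin{itemize}
\item $z_{j,v}$ conflicts with $a_l$ for $l\in F_j$;
\item $p_{j,v,k}$ conflicts with $z_{j,v}$, and with every object sitting at a node $u$ with $k\preceq u\prec v$.
\end{itemize}

\begin{lem}\label{lem:tree}
Let $\Omega$ be a set of objects with $z_{j,v}\notin\Omega$. Then $z_{j,v}\in\Omega''$ iff $\Omega$ blocks all $a_l$, $l\in F_j$, and for every leaf $k\prec v$ some member of $\Omega$ sits at a node $u$ with $k\preceq u\prec v$. Moreover, $h$-pass object and attribute bases can be constructed in time $K^{O(b)}$, where $K$ is the number of objects and attributes.
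\end{lem}

\begin{proof}
The condition says that $\Omega$ blocks all $a_l$ with $l\in F_j$ and all $p_{j,v,k}$. The remaining attributes conflicting with $z_{j,v}$ are the $p_{j',w,k}$ with $k\prec v\prec w$, and the same objects block them. This proves the first statement.

As premises for $z_{j,v}$ take all sets formed by choosing, for each $l\in F_j$, an object conflicting with $a_l$, and for each child $u$ of $v$, an object sitting at $u$. These implications are valid by the first statement. Let $z_{j,v}\in\Omega''\setminus\Omega$, and let $u$ be a child of $v$ at which no member of $\Omega$ sits. By the first statement $u$ is internal and $z_{j,u}\in\Omega''$. By induction, $z_{j,v}$ is derived in at most as many passes as the height of $v$.

If $v$ is the parent of $k$, then $p_{j,v,k}$ has three conflicts. We take as its premises all sets of at most three attributes that block these three objects. Otherwise let $u$ be the child of $v$ above $k$. The objects conflicting with $p_{j,v,k}$ are $z_{j,v}$ and those conflicting with some $p_{j',u,k}$. We take as premises the sets consisting of $p_{j',u,k}$ for all clauses $j'$ and of one attribute conflicting with $z_{j,v}$. If $p_{j,v,k}$ lies in the closure of a set, then so do all $p_{j',u,k}$, and the set blocks $z_{j,v}$. Induction on the distance from $k$ to $v$ completes the proof.
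\end{proof}

\begin{thm}\label{thm:hard}
Let $S$ denote the input size. DCB is coNP-complete even if both bases are $O(\log S)$-pass. Under ETH, for no fixed $h$ can DCB with two $h$-pass bases be solved in time $\exp(o((\log S/\log\log S)^h))$.
\end{thm}

\begin{proof}
Let $A_j$ be the object concept of $z_{j,\rho}$, and let $B_k$ be the meet over all $j$ of the attribute concepts of $p_{j,\rho,k}$. These form antichains with property $(*)$.

Let $\Omega$ be the extent of a witness. It contains no $z_{j,\rho}$, and for each $k$ it blocks some $p_{j,\rho,k}$. So for each $k$ a member of $\Omega$ sits at a node $u$ with $k\preceq u\prec\rho$. By Lemma~\ref{lem:tree}, for every $j$ some $a_l$ with $l\in F_j$ is not blocked. Hence $\Omega$ contains no $z_{j,u}$ and includes no $F_j$. It then contains a literal of every variable, and the formula is satisfiable. Conversely, the closure of a satisfying assignment contains no $z_{j,\rho}$ and blocks all $p_{j,\rho,k}$, so it is the extent of a witness.

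A balanced binary tree gives the first statement. For the second take $b=\lceil n^{1/h}\rceil$. Then $\log S=O(b\log n)$, so $(\log S/\log\log S)^h=O(n)$ for fixed $h$. For $h\ge2$ the reduction takes time $2^{o(n)}$, and the supposed algorithm would decide satisfiability in time $2^{o(n)}$, contrary to ETH~\cite{ipz01}. For $h=1$ the supposed time is $2^{o(n)}$ as well. In that case we do not write the instance down, but compute each position that the algorithm reads in time polynomial in $n$.
\end{proof}

\section{Dualization over lattices with few minimal covers}\label{sec:main}

In this section $\cL$ is given by its irreducibles. We assume that each of the following lists can be computed in time $\tau\ge2$:
\begin{itemize}
\item for $z,c\in J$, a list $\Low(z,c)$ containing all minimal solutions $X$ of $z\le X\vee c$;
\item for $m\in M$ and $C\in\cL$, a list $\Up(m,C)$ containing all maximal solutions $X$ of $X\wedge C\le m$.
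\end{itemize}
The lists may contain other elements too. Section~\ref{sec:cons} shows how minimal covers provide them.

Put $N=\max(2,|\cA|+|\cB|+|J|+|M|)$ and
$$r=\lceil\log_2N\rceil+2,\qquad s=r^3,\qquad \eps=\frac1{80r^9},\qquad q=\frac{3r}{\eps},\qquad R=\frac{2r}{\eps}.$$
Thus $r\ge3$ and $N2^{-r}\le1/4$.

Let $\cU$ be the union of $J$ and all lists $\Low(z,c)$. Let $\cV$ consist of $M$ and the terms of all sequences $V_1,\dots,V_s$ for which there are $m,t_1,\dots,t_s\in M$ and $B_1,\dots,B_s\in\cB$ with
\begin{equation}\label{eq:V}
V_k\in\Up(m,C_k),\qquad C_k=\bigwedge_{i<k}V_i\wedge\bigwedge_{i\le s}t_i\wedge\bigwedge_{i>k}B_i\qquad(1\le k\le s).
\end{equation}
Both families can be listed in time $(N\tau)^{O(s)}$.

\subsection{Algorithm}

We use two operations on a set $J'\subseteq J$. A \emph{cut} chooses $V\in\cV$ and keeps the elements below $V$. A \emph{vote} chooses a sequence of $q$ members of $\cB$ and keeps the elements that lie below all but at most $6r$ of its terms. Dually, a cut of $M'\subseteq M$ keeps the elements above a chosen $U\in\cU$. A vote on $M'$ keeps the elements that lie above all but at most $6r$ terms of a chosen sequence of $q$ members of $\cA$.

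The following elements are called \emph{candidates}:
\begin{itemize}
\item[(I)] $\bigwedge_{k=1}^r\bigl(B_k\vee\bigvee\cA_k\bigr)$, where $B_k\in\cB$, $\cA_k\subseteq\cA$ and $|\cA_k|\le2r^5$;
\item[(II)] $\bigvee J'$, where $J'$ is obtained from $J$ by at most $R$ cuts and $2r$ votes;
\item[(III)] $\bigwedge M'$, where $M'$ is obtained from $M$ by at most $R$ cuts and $2r$ votes.
\end{itemize}

\begin{algorithm}
\caption{FindWitness$(\cL,\cA,\cB)$}\label{alg}
\begin{algorithmic}[1]
\STATE compute $\cU$ and $\cV$
\FORALL{candidates $X$}
\IF{$X$ is a witness}
\RETURN $X$
\ENDIF
\ENDFOR
\RETURN ``dual''
\end{algorithmic}
\end{algorithm}

We have to show that if there is a witness, then some candidate is a witness. The first two lemmas construct one of type (I) when the irreducibles involved are infrequent. They rest on the following observation. Let $y\le A$, and put $A$ into $\cA_k$ for every $k$ with $y\not\le B_k$. Then $y$ lies below the candidate. So we want $B_1,\dots,B_r$ such that each $B\in\cB$ can be excluded by an element $y$ that needs only two indices $k$.

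Given $B_1,\dots,B_r\in\cB$, say that $A\in\cA$ \emph{serves} $B\in\cB$ if there is $y\in J$ such that $y\le A$, $y\not\le B$, and $y\not\le B_k$ for at most two indices $k$. In Lemmas~\ref{lem:centers} and~\ref{lem:term} the family $\cB$ may be replaced by any subfamily, with $r$ unchanged.

\begin{lem}\label{lem:centers}
Let $\nu$ and $\mu$ be probability distributions on $\cA$ and $\cB$. Suppose that
\begin{equation}\label{eq:a}
\mu\{B\mid y\not\le B\}\le r^{-2}\quad\text{for each $y\in J$ below a member of the support of $\nu$.}
\end{equation}
Then there are $B_1,\dots,B_r\in\cB$ such that $\nu\{A\mid A\text{ serves }B\}\ge1/(2r^3)$ for every $B\in\cB$.
\end{lem}

\begin{proof}
Suppose not. For every tuple $(B_1,\dots,B_r)$ fix a member $\phi(B_1,\dots,B_r)$ of $\cB$ that is served with probability less than $1/(2r^3)$. Put $\eta=r^{-2}$ and $p_\ell=2\eta\,2^{-2^\ell}$.

For $\ell=0,\dots,r-1$ we construct a finite probability space, a random element $\mathbf B\in\cB$ on it, and a set $\cA^{(\ell)}\subseteq\cA$ with $\nu(\cA^{(\ell)})\ge1-\ell/r$. For each $A\in\cA^{(\ell)}$ we construct an event $E_A$ such that
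\begin{equation}\label{eq:ind}
\Pr(E_A)\le\eta,\qquad \Pr(y\not\le\mathbf B\text{ and not }E_A)\le p_\ell\quad\text{for all }y\in J,\ y\le A.
\end{equation}
For $\ell=0$ draw $\mathbf B$ from $\mu$, let $\cA^{(0)}$ be the support of $\nu$, and let the events be empty.

To pass from $\ell$ to $\ell+1$, take $r$ independent copies of the space, with random elements $\mathbf B_1,\dots,\mathbf B_r$, and put $\mathbf B'=\phi(\mathbf B_1,\dots,\mathbf B_r)$. Let $S_A$ be the event that $A$ serves $\mathbf B'$ with respect to this tuple. The $\nu$-average of $\Pr(S_A)$ is less than $1/(2r^3)$. By Markov's inequality, the $A$ with $\Pr(S_A)>\eta/2$ have measure at most $1/r$. Remove them from $\cA^{(\ell)}$ to get $\cA^{(\ell+1)}$.

For $A\in\cA^{(\ell+1)}$ let $E'_A$ be the event that $S_A$ occurs or that $E_A$ occurs in at least two copies. Then
$$\Pr(E'_A)\le\eta/2+r^2\eta^2/2=\eta.$$
Let $y\in J$, $y\le A$. If $y\not\le\mathbf B'$ and $E'_A$ does not occur, then $y\not\le\mathbf B_k$ in at least three copies. In at least two of these $E_A$ does not occur. By independence this has probability at most $r^2p_\ell^2/2=p_{\ell+1}$, which completes the construction.

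For $\ell=r-1$ the set $\cA^{(\ell)}$ contains some $A$, and $p_\ell\le2\eta2^{-r}$. By $(*)$, in every outcome some $y\in J$ satisfies $y\le A$ and $y\not\le\mathbf B$. So (\ref{eq:ind}) gives $1\le\eta+|J|p_\ell\le3\eta/2$, a contradiction.
\end{proof}

\begin{lem}\label{lem:term}
Suppose that, in addition to (\ref{eq:a}),
\begin{equation}\label{eq:b}
\nu\{A\mid A\not\le m\}\le\frac1{8r^6}\quad\text{for each $m\in M$ above a member of $\cB$.}
\end{equation}
Then some candidate of type (I) is a witness for $(\cA,\cB)$.
\end{lem}

\begin{proof}
Take $B_1,\dots,B_r$ from Lemma~\ref{lem:centers}. For each two-element set $e\subseteq\{1,\dots,r\}$ draw $2r^4$ samples from $\nu$ and label them by $e$. All samples are independent, and there are at most $r^6$ of them. Let $\cA_k$ be the set of samples whose label contains $k$. Then $|\cA_k|\le2r^5$. Put
$$T=\bigwedge_{k=1}^r\Bigl(B_k\vee\bigvee\cA_k\Bigr).$$

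Fix $B\in\cB$. Let $\delta_e$ be the measure of the set of $A$ for which some $y\in J$ satisfies $y\le A$, $y\not\le B$, and $y\le B_k$ for all $k\notin e$. If a sample labelled $e$ falls into this set, then $y\le T$, so $T\not\le B$. Since $\sum_e\delta_e\ge1/(2r^3)$,
$$\Pr(T\le B)\le\prod_e(1-\delta_e)^{2r^4}\le\exp(-r)\le2^{-r}.$$

Fix $A\in\cA$. By $(*)$ we can choose $m_k\in M$ with $B_k\le m_k$ and $A\not\le m_k$. Call a sample labelled $e$ \emph{bad} if it is not below $m_k$ for some $k\in e$. By (\ref{eq:b}), the probabilities of being bad sum to at most $1/4$. If $A\le T$, then for each $k$ some member of $\cA_k$ is not below $m_k$. This requires at least $r/2$ bad samples. By independence, $\Pr(A\le T)\le(1/4)^{r/2}=2^{-r}$.

So $T$ fails to be a witness with probability at most $N2^{-r}<1$.
\end{proof}

Condition (\ref{eq:b}) concerns all members of $\cB$, whereas we shall control frequencies only at elements above witnesses. The next lemma connects the two, and is the reason for the definition of $\cV$.

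\begin{lem}\label{lem:hybrid}
Let $X_k\in\cL$, $t_k\in M$ and $B_k\in\cB$ satisfy $X_k\wedge t_k\le B_k$ for $1\le k\le s$. For every $m\in M$ above $B_1\wedge\dots\wedge B_s$ there are $V_1,\dots,V_s\in\cV$ with $X_k\le V_k$ and $\bigwedge_k(V_k\wedge t_k)\le m$.
\end{lem}

\begin{proof}
We replace the $B_k$ one at a time. Suppose that $V_1,\dots,V_{k-1}$ have been chosen so that $B_k\wedge C_k\le m$, with $C_k$ as in (\ref{eq:V}). For $k=1$ this holds by assumption. Since $C_k\le t_k$, we have $X_k\wedge C_k\le B_k\wedge C_k\le m$. Let $V_k\ge X_k$ be a maximal solution of $X\wedge C_k\le m$. It belongs to $\Up(m,C_k)$. The element $V_k\wedge C_k$ equals $B_{k+1}\wedge C_{k+1}$ if $k<s$, and equals $\bigwedge_i(V_i\wedge t_i)$ if $k=s$.
\end{proof}

\begin{lem}\label{lem:correct}
If $\cA$ and $\cB$ are not dual, then some candidate is a witness.
\end{lem}

\begin{proof}
We describe a process that is used only in the analysis. It maintains elements $Y,Z$ and sets $J'\subseteq J$, $M'\subseteq M$. Let $\cW$ be the set of witnesses $X$ with $Y\le X\le Z$. The invariants are:
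\begin{itemize}
\item[(a)] $\cW$ is nonempty;
\item[(b)] all members of $J'$ are below $Z$, and all members of $M'$ are above $Y$;
\item[(c)] $J'$ contains every join-irreducible below a member of $\cW$, and $M'$ contains every meet-irreducible above a member of $\cW$.
\end{itemize}
Initially $Y=0$, $Z=1$, $J'=J$ and $M'=M$. At each moment put
\begin{align*}
\cA^*&=\{A\in\cA\mid A\le X\vee c\text{ for some }X\in\cW,\ c\in J'\},\\
\cB^*&=\{B\in\cB\mid X\wedge t\le B\text{ for some }X\in\cW,\ t\in M'\}.
\end{align*}
The sets $\cW,J',M'$ will only shrink, so the same is true of $\cA^*$ and $\cB^*$. Call $|\cA^*|\cdot|\cB^*|$ the \emph{volume}.

While the volume is positive, define the frequencies
$$\beta(U)=\frac{|\{B\in\cB^*\mid U\not\le B\}|}{|\cB^*|},\qquad
\alpha(V)=\frac{|\{A\in\cA^*\mid A\not\le V\}|}{|\cA^*|}.$$
Note that $y\le\bigvee U_i$ implies $\beta(y)\le\sum\beta(U_i)$, and $\bigwedge V_i\le m$ implies $\alpha(m)\le\sum\alpha(V_i)$. Apply the first of the following steps that is possible.

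\emph{Step 1.} Suppose that some $U\in\cU$ below a member of $\cW$ has $\beta(U)>\eps$. Replace $Y$ by $Y\vee U$ and cut $M'$ by $U$. The invariants are preserved. All members of the new $\cB^*$ lie above $U$, so the volume is multiplied by at most $1-\eps$.

\emph{Step 2.} Suppose that some $V\in\cV$ above a member of $\cW$ has $\alpha(V)>\eps$. Replace $Z$ by $Z\wedge V$ and cut $J'$ by $V$, with the dual effect.

\emph{Step 3.} Otherwise apply to $J'$ a vote that keeps every $c$ with $\beta(c)\le\eps$ and removes every $c$ with $\beta(c)>4\eps$. To see that such a vote exists, draw its $q$ terms independently and uniformly from $\cB^*$. The expected number of terms not above $c$ is at most $3r$ in the first case and more than $12r$ in the second. By the Chernoff bounds, each $c$ is treated wrongly with probability at most $\exp(-r)<1/N$. Apply to $M'$ a vote with the same property for $\alpha$. Both votes refer to the frequencies at the start of the step. Invariant (c) is preserved, because $J\subseteq\cU$, $M\subseteq\cV$, and Steps~1 and~2 were impossible. If the new volume exceeds half of the old one, stop.

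The initial volume is at most $N^2$. So the process ends after at most $R$ steps of the first two kinds and at most $2r$ steps of the third kind.

Suppose that it ends with $\cA^*=\emptyset$, and let $X$ be a maximal member of $\cW$. For $c\in J'$ the element $X\vee c$ is a witness, and by (b) it belongs to $\cW$. Hence $c\le X$. By (c) we get $X=\bigvee J'$, a candidate of type (II). Dually, if $\cB^*=\emptyset$, then $\bigwedge M'$ is a witness of type (III).

It remains to consider a stop in Step~3. Keep the notation $\alpha,\beta$ for the frequencies at the start of that step, and let $\cA^\circ,\cB^\circ$ be the families $\cA^*,\cB^*$ after it. Each has kept more than half of its members. Let $\nu$ be uniform on $\cA^\circ$.

Let $y\in J$ lie below a member of $\cA^\circ$. Then $y\le X\vee c$ for some $X\in\cW$ and $c\in J$ with $\beta(c)\le4\eps$. Some $U\in\Low(y,c)$ satisfies $U\le X$ and $y\le U\vee c$. As Step~1 was impossible, $\beta(U)\le\eps$, and so $\beta(y)\le5\eps$. Draw $B_1,\dots,B_s$ independently and uniformly from $\cB^\circ$. The probability that $y\not\le B_k$ for at least $r$ indices $k$ is at most $(10\eps s)^r\le2^{-r}$. We can therefore fix $B_1,\dots,B_s$ so that this happens for no such $y$. Let $\mu$ be the distribution of a uniformly chosen term of this sequence, and put
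$$\cB_0=\{B\in\cB\mid B_1\wedge\dots\wedge B_s\le B\}.$$
Then $\mu$ is a distribution on $\cB_0$, and (\ref{eq:a}) holds because $r/s=r^{-2}$.

For each $k$ there are $X_k\in\cW$ and $t_k\in M$ with $\alpha(t_k)\le4\eps$ and $X_k\wedge t_k\le B_k$. Let $m\in M$ lie above a member of $\cB_0$, and take $V_1,\dots,V_s$ from Lemma~\ref{lem:hybrid}. As Step~2 was impossible, $\alpha(V_k)\le\eps$. Hence $\alpha(m)\le5s\eps$ and
$$\nu\{A\mid A\not\le m\}\le10s\eps=\frac1{8r^6}.$$
Thus (\ref{eq:b}) holds for $\cB_0$. Lemma~\ref{lem:term} gives a witness $T$ for $(\cA,\cB_0)$ of type (I), each of whose $r$ meetands lies above a member of $\cB_0$. In particular $T\ge B_1\wedge\dots\wedge B_s$. A member of $\cB$ above $T$ would thus belong to $\cB_0$, so there is none. Hence $T$ is a witness for $(\cA,\cB)$.
\end{proof}

\begin{thm}[Time complexity of the duality test]\label{thm:main}
Let a finite lattice be given by its irreducibles, and suppose that each list $\Low(z,c)$ and $\Up(m,C)$ can be computed in time $\tau\ge2$. Then Algorithm~\ref{alg} decides duality, and finds a witness if there is one, in deterministic time $(N\tau)^{O(\log^{13}N)}$.
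\end{thm}

\begin{proof}
Correctness is Lemma~\ref{lem:correct}. There are $N^{O(r^6)}$ descriptions of candidates of type (I). A cut has $(N\tau)^{O(r^3)}$ choices and a vote has at most $N^q$ choices. Since $R$ and $q$ are $O(r^{10})$, there are $(N\tau)^{O(r^{13})}$ descriptions of the other two types. Each is evaluated and tested in polynomial time.
\end{proof}

\subsection{Minimal covers and direct bases}\label{sec:cons}

\begin{thm}\label{thm:covers}
In any finite lattice given by its irreducibles, duality can be decided, and a witness found if there is one, in time $(ND)^{O(\log^{13}N+\log D)}$. If the minimal join and meet covers are part of the input, the term $\log D$ can be omitted.
\end{thm}

\begin{proof}
The one-element lattice is trivial, so let $D\ge2$. Suppose that $z\in J$ and $z\le X\vee C$. The join-irreducibles below $X$ or below $C$ form a downset whose join is at least $z$. This downset includes a minimal join cover $P$ of $z$. The element
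$$U_P=\bigvee\{y\in P\mid y\not\le C\}$$
satisfies $U_P\le X$ and $z\le U_P\vee C$. So every minimal solution of $z\le X\vee C$ is one of the $U_P$. With the dual statement, this gives $\tau=DN^{O(1)}$ once the covers are known.

The covers are found as in~\cite{anv24}. A downset of $J$ has join at least $z$ iff it is contained in none of the downsets $\{y\in J\mid y\le m\}$ with $m\in M$, $z\not\le m$. Listing the minimal such downsets is dualization in a distributive lattice, with the order reversed. By~\cite{el22}, for two antichains with $k$ members in total in the lattice of downsets of a poset with $n$ elements, duality can be tested and a witness found in time $k^{O(\log k)}n^{O(1)}$. So all covers are listed in time $(ND)^{O(\log(ND))}$.
\end{proof}

\begin{cor}
Dualization is possible in output quasi-polynomial time for lattices given by a reduced context together with a direct object base and a direct attribute base, or together with the two $D$-bases.
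\end{cor}

\begin{proof}
In both cases $D$ is bounded by a polynomial in the input size.
\end{proof}

The minimal hypotheses of a training context are the intents of the maximal 0-values of a monotone function on the concept lattice of all its examples~\cite{bk17}. The 1-values are the concepts whose extents contain a negative example. So minimal hypotheses can be listed in time quasi-polynomial in the input, the output, and the number $D$ for that lattice.

\begin{cor}
Dualization is possible in output quasi-polynomial time for modular lattices given by their irreducibles. The same holds for sublattices of products $\cL_1\times\dots\times\cL_k$, when the factors are given explicitly and the sublattice is given by its irreducibles.
\end{cor}

\begin{proof}
Let $\cL$ be modular, $z\in J$, $z\not\le C$ and $z\le X\vee C$. Then $C\vee(X\wedge(C\vee z))=C\vee z$. The interval $[C,C\vee z]$ is isomorphic to $[C\wedge z,z]$, so its top is join-irreducible in it. Hence $C\vee y=C\vee z$ for some $y\in J$ below $X\wedge(C\vee z)$. Thus the lists $J\cup\{0\}$ and, dually, $M\cup\{1\}$ can be used in Theorem~\ref{thm:main}.

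Let $\cL$ be a sublattice of the product and $z\in J$. Let $z^{(i)}$ be the least $X\in\cL$ with $z_i\le X_i$. Then $z=\bigvee_iz^{(i)}$, so $z=z^{(i)}$ for some $i$. For this $i$ we have $z\le X$ iff $z_i\le X_i$. The subsets of a minimal cover $P$ of $z$ have distinct joins in coordinate $i$, as otherwise a member of $P$ could be dropped. So $|P|\le\log_2|\cL_i|$. The same holds for meet covers, and $D$ is quasi-polynomial in the input size.
\end{proof}

\section{Dualization over permutations and noncrossing partitions}\label{sec:perm}

The \emph{weak order} compares permutations of $1,\dots,n$, written as words, by inclusion of their sets of inversions. An inversion is a pair of letters $a<b$ such that $b$ precedes $a$. This lattice has exponentially many irreducibles. The lattice of \emph{noncrossing partitions}~\cite{kr72} consists of the partitions of $n$ points on a circle whose blocks have disjoint convex hulls, ordered by refinement. Its join-irreducibles are the chords. Every increasing path from $1$ to $n$ is a minimal cover of the chord $\{1,n\}$, so $D\ge2^{n-2}$. In neither case does Theorem~\ref{thm:covers} give a bound quasi-polynomial in $n$. We use the following majority rule instead.

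\begin{lem}\label{lem:majority}
Suppose that $\cL$ has height $n^{O(1)}$, and that its least element, order, joins and upper neighbors are computable in time $n^{O(1)}$. Let a family $\mathcal F\subseteq\cL$ be given such that, for every maximal 0-value $X$ and every $C\not\le X$, there is $U\in\mathcal F$ with $U\le X$ for which $U\vee C$ is a 1-value. Then duality can be decided, and a witness found if there is one, in time $(n+|\cA|+|\cB|+|\mathcal F|)^{O(\log(|\cB|+2))}$.
\end{lem}

\begin{proof}
We use a recursive procedure with argument $Y$, initially $0$. Let $\cB_Y$ be the set of members of $\cB$ above $Y$. If it is empty, test whether $Y$ is a witness and return. Otherwise climb from $Y$ through upper neighbors, staying below more than half of $\cB_Y$, until this is no longer possible. Let $C$ be the element reached. Call the procedure on every upper neighbor of $C$, and on every $Y\vee U$, $U\in\mathcal F$, that lies below at most half of $\cB_Y$. Each call at least halves $\cB_Y$, which gives the time bound.

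If there is a witness, then some maximal 0-value $X$ is a witness. Consider a call with $Y\le X$. If $\cB_Y=\emptyset$, then $Y$ is a witness. Otherwise we show that one of the next calls also has its argument below $X$. If $C\le X$, then $C\ne X$ because $C$ lies below a member of $\cB$, so an upper neighbor of $C$ lies below $X$. If $C\not\le X$, take $U$ as in the statement. By $(*)$ no member of $\cB$ lies above both $U$ and $C$. So the procedure is called on $Y\vee U\le X$.
\end{proof}

\begin{thm}
In the weak order on permutations of $n$ letters, the Tamari lattice of binary trees with $n$ nodes, and the lattice of noncrossing partitions of $n$ points, duality can be decided, and a witness found if there is one, in time $(n+|\cA|+|\cB|)^{O(\log(|\cB|+2))}$.
\end{thm}

\begin{proof}
For the first and third lattices we construct $\mathcal F$. Let $X$ be a maximal 0-value and $C\not\le X$.

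\emph{Weak order.} Take an upper neighbor $X'\le X\vee C$ of $X$, and $A\in\cA$ with $A\le X'$. The word $X'$ arises from $X$ by changing a factor $ab$ with $a<b$ to $ba$. Since $A\not\le X$, we can write $A=w_1\,b\,w\,a\,w_2$. No letter of $w$ has a value between $a$ and $b$, as it would then stand between $b$ and $a$ in $X'$ too. Let $w^+$ and $w^-$ be the subwords of $w$ formed by the letters greater than $b$ and smaller than $a$, respectively. Put
$$A'=w_1\,w^+\,b\,a\,w^-\,w_2,\qquad U=w_1\,w^+\,a\,b\,w^-\,w_2.$$
Passing from $A$ to $A'$ only creates inversions. In $X'$ the letters of $w^+$ precede $a$, and hence $b$. The letters of $w^-$ follow $b$, and hence $a$. So all the new inversions belong to $X'$. Thus $A\le A'\le X'$ and $U\le X$. As $U$ is a lower neighbor of $A'$, we get $A'\wedge X=U$.

The weak order is semidistributive~\cite{dc94}: if $P\wedge Q=P\wedge Q'$, then $P\wedge(Q\vee Q')=P\wedge Q$. If $A'\not\le U\vee C$, then $A'\wedge(U\vee C)=U$, and so $A'\wedge(X\vee C)=U$. This contradicts $A'\le X\vee C$. Hence $U\vee C$ is a 1-value. As $U$ is determined by $A,a,b$, we can take $|\mathcal F|\le n^2|\cA|$.

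\emph{Tamari lattice.} The standard map $\pi$ from permutations to binary trees is a surjective lattice homomorphism~\cite{re06}. The least and greatest permutations in a fibre are read off by traversing the tree. Replace each $A$ by the least element of its fibre and each $B$ by the greatest. Property $(*)$ is preserved, and a permutation is a witness for the new pair iff its image under $\pi$ is a witness for the old one.

\emph{Noncrossing partitions.} Here the meet is the common refinement, and chords that meet lie in one block of their join. Take a chord $c\le C$ with $c\not\le X$. Let $a$ be one of its endpoints and $P$ the block of $X$ containing $a$. Let $Q$ be the next block whose hull is met when walking along $c$ from $a$. The two hulls and the part of $c$ between them form a connected set that avoids all other hulls. So merging $P$ and $Q$ gives a noncrossing partition $X'>X$. Take $A\in\cA$ with $A\le X'$.

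The block $Q$ lies in one gap of $P$. Let $I$ be the closed arc complementary to that gap, with endpoints $p,p'\in P$. Let $t$ be the partition into the points of $I$ and the remaining points. Then $X'\wedge t\le X$. Choose $b,b'\in Q$, possibly equal, such that the segment $bb'$ meets $c$. Let $A'$ be the least noncrossing partition above $A$ in which $a,p,p',b,b'$ lie in one block, and put $U=A'\wedge t$. Since $A'\le X'$, we have $U\le X$.

Every chord from $I$ to its complement meets the segment $pp'$. So $t$ splits only one block of $A'$, into a part containing $a$ and a part containing $b,b'$. Joining with $c$ reunites these parts, whence $U\vee C\ge A'\ge A$. As $U$ is determined by $A$ and five points in order, we can take $|\mathcal F|\le n^5|\cA|$.
\end{proof}

\section{Conclusion}

We have shown that dualization in a lattice given by its irreducibles is quasi-polynomial in the input, the output, and the number of minimal join and meet covers. Thus a reduced context with direct bases on both sides is a tractable representation of an arbitrary finite lattice. Duality becomes coNP-complete if one of the bases may be arbitrary, or if both may use logarithmically many passes. The weak order, the Tamari lattice and the lattice of noncrossing partitions admit quasi-polynomial dualization for a different reason.

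We have not tried to optimize the exponent $\log^{13}N$, and Algorithm~\ref{alg} is not meant for practical use. We do not know whether DCB with two arbitrary $h$-pass bases is quasi-polynomial for each fixed $h\ge2$. By Theorem~\ref{thm:hard}, under ETH the degree of the polylogarithm would have to grow with $h$. We also do not know the complexity of duality over face lattices of polytopes given by their vertex--facet incidences.

\end{document}
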